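# Stochastic Block-Coordinate Algorithms with the Optimal Approximation Ratio for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a monotone continuous submodular function over a product of compact sets of dimension at most $d$. Derivatives are noisy, and block $i$ is active at an iteration only with probability $p_i$. Li et al. gave the ratio $p_{\min}\gamma^2/(1+\gamma^2)$ for scalar blocks and $\gamma$-weakly DR-submodular objectives, and boosted gradient ascent attains $1-e^{-\gamma}$ over convex sets. We give an algorithm whose expected value is at least $(1-(1-1/d)^d)F^*-\epsilon$ after $O(\epsilon^{-2}\log(1/\epsilon))$ iterations, for every fixed $d$. Each active block uses one noisy partial derivative. The ratio exceeds $1-1/e$, does not depend on $\gamma$ or the $p_i$, and requires neither diminishing returns nor convex blocks. It is optimal for every $d$, and for fixed $d$ the rate is optimal up to the logarithm. For large convex blocks, a projection algorithm attains $1-(1-1/d)^{\gamma d}$ after $O(\epsilon^{-2})$ iterations.

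## 1. Introduction

Continuous submodular functions model variables that act as substitutes for one another. They occur in budget allocation, sensing and inference [1, 2]. In large problems the variables often form many small blocks, each with its own constraint, and only a few noisy partial derivatives can be computed at a time.

Most gradient methods need diminishing returns (DR) in addition to submodularity. For monotone $\gamma$-weakly DR-submodular functions over a convex set, projected stochastic gradient ascent has ratio $\gamma^2/(1+\gamma^2)$ [3]. Stochastic continuous greedy attains $1-e^{-\gamma}$ in $O(\epsilon^{-3})$ iterations [4]. Zhang et al. [5] reduced this to $O(\epsilon^{-2})$ with a non-oblivious potential in the spirit of [6]. Pedramfar and Aggarwal [7] showed that $1-e^{-\gamma}$ is optimal for weakly DR-submodular functions over general convex sets. Without diminishing returns, Feldman and Karbasi [8] obtained $1-1/e-\epsilon$ under one linear constraint.

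A product constraint can also be discretized into a partition matroid, for which continuous greedy gives $1-1/e$ [9]. If each part has $V$ points, measured continuous greedy gives $1-(1-1/V)^V$ [10], which is optimal [11, 12]. However, a net of a $d$-dimensional block can have order $\epsilon^{-d}$ points. The gain over $1-1/e$ then vanishes with $\epsilon$, and treating the points as separate elements makes the exponent of the query bound grow with $d$.

Li et al. [13] introduced a stochastic block-coordinate method for objectives that are submodular, monotone, smooth and $\gamma$-weakly DR-submodular. Their main guarantee is $p_{\min}\gamma^2F^*/(1+\gamma^2)-\epsilon$ after $O(\epsilon^{-2})$ iterations. Their blocks are intervals, in which case monotonicity makes the upper corner optimal. The approximation question therefore begins at block dimension two, and we settle it for every fixed block dimension. Our contributions are the following.

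(i) For arbitrary compact blocks of dimension $d$, we attain the ratio $1-(1-1/d)^d$ with error $O(\sqrt{\log T/T})$ after $T$ iterations, without any diminishing returns assumption. Thus the ratio is governed by the dimension of a block, however many points it has, and the exponent of the rate is independent of $d$.

(ii) For convex blocks and weakly DR-submodular objectives, which need not be submodular, a projection method attains $1-(1-1/d)^{\gamma d}>1-e^{-\gamma}$ with error $O(1/\sqrt T)$.

(iii) We prove that the first ratio is optimal, and that the second is optimal when $\gamma d\ge2$. We also show that the dependence of the error in (i) on $T$ and the $p_i$ is nearly optimal, and that its constant must grow exponentially with $d$.

The new tools behind (i) are a rounding inequality for submodular functions on a block (Lemma 10) and a random grid whose size is independent of the accuracy. The error caused by this coarse grid is absorbed entirely by slack in the rounding.

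Several other ingredients are borrowed. Poisson clocks were used to analyze submodular functions in [9], and a different Poisson process drives the matroid algorithm of [14]. Our stopping time is that of [10], and our mixing coefficient appears in the coverage algorithm of Filmus, Schwartz and Smal [15]. The exponential weighting of time follows [5, 6]. Result (ii) combines [10] with the exponential reparametrization that Lu et al. [16] used for non-monotone functions. The lower bounds adapt the symmetry-gap method [11, 12], smoothing by shifts [7], two-point testing (compare [17]), and set families with small intersections (compare [18]).

Section 2 collects background. Section 3 states the problem and the algorithms, Section 4 the results, and Section 5 the proofs. Section 6 concludes.

## 2. Mathematical Background

Vector inequalities, $\vee$ and $\wedge$ are coordinatewise. A function $F$ on a box is *monotone* if $x\le y$ implies $F(x)\le F(y)$. It is *submodular* if
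$$F(x)+F(y)\ge F(x\vee y)+F(x\wedge y).\tag{1}$$
By (1), the gain from raising one coordinate between two given values is nonincreasing in the other coordinates. In particular, $\partial_jF$ is nonincreasing in $x_l$ for $l\ne j$. Submodularity is preserved by averaging, by fixing coordinates, and by passing to $z\mapsto F(x\vee z)$.

A monotone differentiable function is *$\gamma$-weakly DR-submodular*, for $0<\gamma\le1$, if
$$\nabla F(x)\ge\gamma\nabla F(y)\qquad\text{whenever }x\le y.\tag{2}$$
For $\gamma=1$ it is *DR-submodular*. It then satisfies (1), and it satisfies (2) for every $\gamma$.

We use the following standard facts.

- *Hoeffding's lemma* [19]: if $Z$ lies in an interval of length $L$, then $\ln\mathbb Ee^Z\le\mathbb EZ+L^2/8$.
- *Hoeffding's inequality* [19]: an average of $m$ independent $[0,1]$-valued variables deviates from its mean by at least $\eta$, on a given side, with probability at most $e^{-2m\eta^2}$.
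- *Pinsker's inequality* [19]: total variation distance is at most $\sqrt{\mathrm{KL}/2}$.
- *Harris's inequality* [20]: increasing events $E_j$ in finitely many independent Bernoulli variables satisfy $\mathbb P(\bigcap_jE_j)\ge\prod_j\mathbb P(E_j)$.

For $z\in\mathbb R^d$ we write $z[j,r]=(z_1,\dots,z_{j-1},r,0,\dots,0)$. The unit vectors are $e_1,\dots,e_d$.

## 3. Problem Formulation and Algorithm Design

The problem is
$$F^*=\max_{x\in\mathcal K}F(x),\qquad \mathcal K=\mathcal K_1\times\dots\times\mathcal K_m,\tag{3}$$
where each $\mathcal K_i\subset\mathbb R^d$ is a known nonempty compact set and $d\ge2$. Smaller blocks are padded with constant coordinates. We write $x_i$ for block $i$ and $x_{ij}$ for its $j$th coordinate.

After a translation, the smallest box containing $\mathcal K_i$ is $[0,u_i]$. Fix points $v_i^1,\dots,v_i^d\in\mathcal K_i$ such that $v_i^j$ has $j$th coordinate $u_{ij}$. Let $D_i=\|u_i\|_1$, and let $\delta_i$ be the Euclidean diameter of $\mathcal K_i$. Blocks consisting of one point are discarded.

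**Assumption 1.** Block $i$ is active at iteration $t$ when $q_i(t)=1$. The $q_i(t)$ are Bernoulli variables with means $p_i>0$, independent of each other and of all other sources of randomness.

**Assumption 2.** The function $F$ is nonnegative, monotone and continuously differentiable on $\mathcal X=\prod_i[0,u_i]$.

**Assumption 3.** An active block $i$ may call an oracle once, at a point $x\in\mathcal X$. Conditionally on everything drawn before the call, the answer $g\in\mathbb R^d$ satisfies $\mathbb Eg=\nabla_iF(x)$ and $\mathbb E\|g\|^2\le G_i^2$, where $G_i>0$.

For an oracle of variance at most $\mu^2$, as in [13], one can take $G_i^2=\mu^2+\max_{\mathcal X}\|\nabla_iF\|^2$. Unlike [13], we allow queries in $\mathcal X\setminus\mathcal K$, and different blocks may query different points.

Throughout, we use the constants
$$\tau=d\ln\frac d{d-1},\qquad \lambda=\Big(1-\frac1d\Big)\tau,\qquad a=\frac{1-\lambda}d,\qquad N=(2d)^{d+3},$$
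$$\rho_\gamma=1-e^{-\gamma\tau}=1-\Big(1-\frac1d\Big)^{\gamma d},\qquad \rho=\rho_1.$$

The first algorithm maintains a probability distribution on each block. To such a distribution we attach a grid and a random process.

**Definition 4.** Let $\nu$ be a finitely supported distribution on $[0,u]\subset\mathbb R^d$. Independently draw $Y^1,\dots,Y^N\sim\nu$ and a uniform index $k\in\{1,\dots,N\}$. The *random grid* of $\nu$ is the pair $(\Gamma,b)$ given by
$$\Gamma=\prod_{j=1}^d\big(\{0\}\cup\{Y_j^l:l\ne k\}\big),$$
$$b_j(y)=\max\big(\{0\}\cup\{Y^l_j:l<k,\ Y^l_j\le y_j\}\cup\{Y^l_j:l>k,\ Y^l_j<y_j\}\big).$$
Thus $|\Gamma|\le N^d$, $b(y)\in\Gamma$ and $b(y)\le y$. Put $Y=Y^k$, $B=b(Y)$ and $M=Y^1\vee\dots\vee Y^N$, and define the finite measure
$$\Lambda_\nu=\operatorname{law}(B)+\frac1N\sum_{j=1}^d\operatorname{law}(M_je_j).$$
Let points of $[0,u]$ arrive according to a Poisson process with intensity $ds\times\Lambda_\nu$. The *join process* $X_\nu(s)$ is the coordinatewise maximum of $0$ and all points that have arrived by time $s$.

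For $x\in\mathcal X$ and $z\in[0,u_i]$, let $x\vee_iz$ denote $x$ with block $i$ replaced by $x_i\vee z$.

**Algorithm 1 (block-coordinate reweighting).** Given $T\ge2$, cut each side of $[0,u_i]$ into $\lceil\sqrt T\rceil$ equal parts. Form $V_i$ by choosing one point of $\mathcal K_i$ from each resulting box that meets $\mathcal K_i$. Then $|V_i|\le T^d$. Let $\nu_i(1)$ be uniform on $V_i$, and set
$$\alpha_i=\frac{\sqrt{8dp_i\ln T/T}}{N^dD_iG_i}.$$
For $t=1,\dots,T$:

1. Draw $s\in[0,\tau]$ with density $e^{s-\tau}/\rho$. Given $s$, draw $X\in\mathcal X$ with independent blocks distributed as $X_{\nu_i(t)}(s)$.
2. Each active block $i$ draws a fresh random grid $(\Gamma,b)$ of $\nu_i(t)$ and a uniform $c\in\Gamma$. Independently, it draws $j$ with probability $u_{ij}/D_i$ and then a uniform $r\in[0,u_{ij}]$.
3. It calls the oracle at $X\vee_ic[j,r]$, keeps only the coordinate $g_j$, and sets
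$$\xi_i(t)=\frac{|\Gamma|D_i}{p_i}\mathbf 1\{r>X_{ij}\}\,g_j,\qquad
\ell_{i,t}(y)=\xi_i(t)\cdot\begin{cases}\mathbf 1\{b(y)=c,\ r<c_j\},&c\ne0,\\ \mathbf 1\{b_j(y)\le r<y_j\},&c=0.\end{cases}$$
An inactive block has $\xi_i(t)=0$ and $\ell_{i,t}=0$.
4. Set $\nu_i(t+1)(y)\propto\nu_i(t)(y)\exp(\alpha_i\ell_{i,t}(y))$ for $y\in V_i$.

Finally, draw $t$ uniformly from $\{1,\dots,T\}$. Output $\hat x\in\mathcal K$, whose blocks are drawn independently as follows: with probability $\lambda$ take $\hat x_i\sim\nu_i(t)$, and otherwise take $\hat x_i=v_i^j$ for a uniform $j$.

The second algorithm is for convex blocks. Let $\Pi_{\mathcal K_i}$ be the Euclidean projection. Define $\Phi_s(x)_{ij}=u_{ij}(1-e^{-sx_{ij}/u_{ij}})$, with the convention $0/0=0$.

**Algorithm 2 (block-coordinate projection).** Start at any $x(1)\in\mathcal K$. For $t=1,\dots,T$, draw $s\in[0,\tau]$ with density $\gamma e^{\gamma(s-\tau)}/\rho_\gamma$. Each active block $i$ calls the oracle at $\Phi_s(x(t))$ and multiplies coordinate $j$ of the answer by $e^{-sx_{ij}(t)/u_{ij}}$, obtaining $\tilde g_i(t)$. It then sets
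$$x_i(t+1)=\Pi_{\mathcal K_i}\big(x_i(t)+\alpha_i'\tilde g_i(t)\big),\qquad \alpha_i'=\frac{\delta_i}{G_i\sqrt{p_iT}}.$$
Inactive blocks do not move. For a uniform $t\in\{1,\dots,T\}$, output $\hat x_i=\lambda x_i(t)+a\sum_jv_i^j$.

## 4. Main Results

**Theorem 5.** *Suppose that Assumptions 1–3 hold and that $F$ is submodular. Then Algorithm 1 satisfies*
$$\mathbb EF(\hat x)\ge\Big(1-\Big(1-\frac1d\Big)^d\Big)F^*-C_d\sum_{i=1}^mG_iD_i\sqrt{\frac{\ln T}{p_iT}},\qquad C_d=\sqrt d\,(2d)^{d(d+3)}.\tag{4}$$

The ratio is $3/4$ for $d=2$ and $19/27$ for $d=3$, and it always exceeds $1-1/e$. The objectives of [13] are submodular, so they are covered for every $\gamma$. At $\gamma=1/2$, for example, the ratios of [13] and [5] are $p_{\min}/5$ and about $0.39$.

For fixed $d$, error $\epsilon$ is reached after $O(\epsilon^{-2}\log(1/\epsilon))$ iterations, with polynomial dependence on $m$. The theorem is a statement about small blocks: $C_d$ is very large, and each block stores $O(T^{d/2})$ weights. The next result avoids both costs.

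**Theorem 6.** *Suppose that Assumptions 1–3 hold, that each $\mathcal K_i$ is convex, and that $F$ satisfies (2). Then Algorithm 2 satisfies*
$$\mathbb EF(\hat x)\ge\Big(1-\Big(1-\frac1d\Big)^{\gamma d}\Big)F^*-2\sum_{i=1}^m\frac{G_i\delta_i}{\sqrt{p_iT}}.\tag{5}$$

The following lower bounds apply to all randomized algorithms with feasible output. In each of them the hard objective is nonnegative, monotone and infinitely differentiable, with $F^*>0$.

**Theorem 7.**

*(a) Let $d\ge2$, $2/d\le\gamma\le1$ and $\epsilon>0$, and let every block be $\{z\in\mathbb R^d_+:\sum_jz_j\le1\}$. There is $c>0$ such that, for all large $m$, every algorithm making at most $e^{cm}$ exact value and gradient queries has $\mathbb EF(\hat x)\le(\rho_\gamma+\epsilon)F^*$ for some $\gamma$-weakly DR-submodular $F$.*

*(b) Let $d\ge2$, $G_i>0$ and $p_iT\ge1$ for all $i$. Every algorithm that runs for $T$ iterations under Assumptions 1 and 3 has, on some instance with convex blocks and linear $F$,*
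$$\mathbb EF(\hat x)\le\rho F^*-\frac1{384}\sum_{i=1}^m\frac{G_iD_i}{\sqrt{p_iT}}.$$

*(c) For every large multiple $d$ of $20$, there is a single block $\mathcal K_1\subset\{0,1\}^d$ with the following property. Every algorithm making at most $e^{d/8000}$ exact value and gradient queries has $\mathbb EF(\hat x)\le0.61F^*$ for some DR-submodular $F$ with $F^*=d/20$ and partial derivatives in $[0,1]$.*

Part (a) with $\gamma=1$ shows that the ratio in (4) is optimal for every $d$. For $2/d\le\gamma<1$, it shows that the ratio in (5) is optimal and that (2) cannot replace submodularity in Theorem 5. Part (b) matches the error in (4) up to a factor $O(C_d\sqrt{\ln T})$. Since $\rho>0.63$, part (c) shows that no algorithm satisfies (4) with a constant $e^{o(d)}$.

## 5. Performance Analysis

The proof of Theorem 5 uses five lemmas. The first concerns the function
$$\psi(w)=a+\lambda w-(1-e^{-\tau w}).$$

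**Lemma 8.** *We have $1\le\tau\le2$, $1/2\le\lambda<1$, $a\ge1/(2d^2)$ and $\lambda+a\le1$. Moreover, $\psi\ge0$ everywhere, and $\psi\ge1/(16d^2)$ on $[0,1/(2d)]$.*

*Proof.* The series of the logarithm gives $\tau\ge1$ and
$$1-\lambda=\sum_{k\ge1}\frac{d^{-k}}{k(k+1)}\ge\frac1{2d}.$$
The bounds on the constants follow. Since $e^{-\tau/d}=1-1/d$, the convex function $\psi$ satisfies $\psi(1/d)=\psi'(1/d)=0$, so it is nonnegative. On $[0,1/d]$ we have $\psi''\ge\tau\lambda\ge1/2$, and hence $\psi(w)\ge(1/d-w)^2/4$. ∎

The next two lemmas concern one block and use the notation of Definition 4. Let $\pi_j(r)=\mathbb P(Y_j>r)$. For a function $h$ on $[0,u]$ with $h(0)=0$, put
$$h^b(y)=h(b(y))+\sum_{j=1}^d\big[h(y_je_j)-h(b_j(y)e_j)\big].$$
The join process is a Markov chain with finitely many states, so every function $f$ satisfies
$$\frac d{ds}\mathbb Ef(X_\nu(s))=\int\mathbb E\big[f(X_\nu(s)\vee z)-f(X_\nu(s))\big]\Lambda_\nu(dz).\tag{6}$$

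**Lemma 9.** *For every $j$ and every function $\varphi$ on $[0,u_j]$,*
$$\mathbb E[\varphi(Y_j)-\varphi(B_j)]=\frac1N\mathbb E[\varphi(M_j)-\varphi(0)].\tag{7}$$
*In addition:*

*(a) $\mathbb P(X_\nu(s)_j\le r)=e^{-s\pi_j(r)}$ for $r\ge0$;*

*(b) $\mathbb E\int h^b\,d\nu=\int h\,d\Lambda_\nu$;*

*(c) if $h$ is submodular, then $h^b\ge h$.*

*Proof.* Condition on $Y^1,\dots,Y^N$, and sort the pairs $(Y_j^l,l)$ lexicographically. Then $B_j$ is the first entry of the pair preceding $(Y^k_j,k)$, or $0$ if there is no such pair. The average over $k$ telescopes, which gives (7).

Apply (7) to the indicator of $(r,\infty)$. This gives $\Lambda_\nu\{z:z_j>r\}=\pi_j(r)$, and (a) follows.

The point $Y$ has law $\nu$ and is independent of the map $b$, so the left side of (b) is $\mathbb Eh^b(Y)$. Applying (7) to $\varphi(r)=h(re_j)$ for each $j$ proves (b).

For (c), move from $b(y)$ to $y$ one coordinate at a time. By submodularity, step $j$ gains at most $h(y_je_j)-h(b_j(y)e_j)$. ∎

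The join process usually leaves the feasible set. The central lemma shows that the output rule of Algorithm 1 restores feasibility without loss.

**Lemma 10.** *Let $h$ be monotone, submodular and continuously differentiable on $[0,u]$. Let $v^j\in[0,u]$ have $j$th coordinate $u_j$. Then*
$$\mathbb Eh(X_\nu(\tau))\le\lambda\int h\,d\nu+a\sum_{j=1}^dh(v^j).$$

*Proof.* Since $\lambda+da=1$, we may assume $h(0)=0$. Write $X=X_\nu(\tau)$, and define
$$S(x)=\sum_jh(x_je_j),\qquad I=S-h,\qquad\sigma_j(r)=\partial_jh(re_j).$$
By submodularity and monotonicity of $h$,
$$0\le\partial_jI(x)\le\sigma_j(x_j),\qquad\text{and }\partial_jI\text{ is nondecreasing in }x_l\text{ for }l\ne j.\tag{8}$$
As $I(0)=0$, the function $I$ is nonnegative and monotone.

Integrals in $r$ run over $[0,u_j]$ unless stated otherwise. We have $S(u)=\sum_j\int\sigma_j\,dr\le\sum_jh(v^j)$. By the definition of $\pi_j$ and Lemma 9(a),
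$$\mathbb ES(Y)=\sum_j\int\pi_j\sigma_j\,dr,\qquad\mathbb ES(X)=\sum_j\int(1-e^{-\tau\pi_j})\sigma_j\,dr.$$
Consequently,
$$\lambda\mathbb Eh(Y)+aS(u)-\mathbb Eh(X)=R-\lambda\mathbb EI(Y),$$
where
$$R=\sum_j\int\psi(\pi_j)\sigma_j\,dr+\mathbb EI(X).$$
Both terms of $R$ are nonnegative. It remains to prove $\lambda\mathbb EI(Y)\le R$.

*Step 1: $(\lambda+a)\mathbb EI(B)\le R$.* Moving from $x$ to $x\vee z$ in coordinate order and using (8) gives
$$I(x\vee z)-I(x)\ge\sum_j\int\mathbf 1\{x_j\le r<z_j\}\,\partial_jI(z[j,r])\,dr.\tag{9}$$
Put $\kappa_j(r)=\mathbb E[\mathbf 1\{r<B_j\}\,\partial_jI(B[j,r])]$. Then $\sum_j\int\kappa_j\,dr=\mathbb EI(B)$. By (8) and $B\le Y$, we also have $0\le\kappa_j\le\pi_j\sigma_j$.

Apply (6) to $I$. Since $I$ is monotone, replacing $\Lambda_\nu$ by the smaller measure $\operatorname{law}(B)$ cannot increase the right side. Then (9) and Lemma 9(a) yield
$$\frac d{ds}\mathbb EI(X_\nu(s))\ge\sum_j\int e^{-s\pi_j}\kappa_j\,dr.$$
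Integrate over $s\in[0,\tau]$ and add the first term of $R$. Where $\pi_j=0$ we have $\kappa_j=0$, and elsewhere $\sigma_j\ge\kappa_j/\pi_j$. Therefore
$$R\ge\sum_j\int_{\pi_j>0}\frac{\kappa_j}{\pi_j}\big[\psi(\pi_j)+1-e^{-\tau\pi_j}\big]dr=\sum_j\int_{\pi_j>0}\kappa_j\Big(\lambda+\frac a{\pi_j}\Big)dr\ge(\lambda+a)\mathbb EI(B).$$

*Step 2: $\mathbb EI(Y)-\mathbb EI(B)\le dI(u)/N$.* Let $\varphi_j(r)$ be the value of $I$ at the point obtained from $u$ by replacing coordinate $j$ with $r$. By (8),
$$I(Y)-I(B)\le\sum_j[\varphi_j(Y_j)-\varphi_j(B_j)].$$
Take expectations, and use (7) together with $0\le\varphi_j\le I(u)$.

*Step 3: $I(u)\le4(2d)^dR$.* Each $\pi_j$ is a nonincreasing, right-continuous step function with $\pi_j(u_j)=0$. Let $\theta_j$ be the least $r\ge0$ with $\pi_j(r)<1/(2d)$. By (8) and Lemma 8,
$$I(u)-I(\theta)\le\sum_j\int_{\theta_j}^{u_j}\sigma_j\,dr\le16d^2\sum_j\int\psi(\pi_j)\sigma_j\,dr.\tag{10}$$
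If $\theta_j>0$, letting $r\uparrow\theta_j$ in Lemma 9(a) gives
$$\mathbb P(X_j\ge\theta_j)\ge1-e^{-\tau/(2d)}=1-\sqrt{1-1/d}\ge\frac1{2d}.$$
This bound is trivial if $\theta_j=0$. The events $\{X_j\ge\theta_j\}$ are increasing in the independent indicators that record which atoms of $\Lambda_\nu$ have arrived by time $\tau$. Harris's inequality gives $\mathbb P(X\ge\theta)\ge(2d)^{-d}$. Hence $I(\theta)\le(2d)^d\,\mathbb EI(X)$. Add this to (10) and use $16d^2\le4(2d)^d$.

Combining the three steps with $N=(2d)^{d+3}$ and Lemma 8, we obtain
$$\lambda\mathbb EI(Y)\le\Big(\frac\lambda{\lambda+a}+\frac{4d(2d)^d}N\Big)R\le\Big(1-a+\frac1{2d^2}\Big)R\le R.\qquad∎$$

We now return to $m$ blocks and assume the hypotheses of Theorem 5. For $x\in\mathcal X$, the function
$$h_{i,x}(z)=F(x\vee_iz)-F(x)$$
is submodular on $[0,u_i]$ and vanishes at $0$. Let $\mathbb E_t$ denote expectation conditional on the history before iteration $t$. Define
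$$W_{i,t}(y)=\mathbb E_t\,h^b_{i,X}(y),$$
where $X$ is drawn as in step 1 of Algorithm 1 and $b$ comes from an independent random grid of $\nu_i(t)$. Let $Z(t)$ be the point that the output rule produces from index $t$.

**Lemma 11.** *For every $y\in\mathcal K$,*
$$\rho F(y)-\mathbb E_tF(Z(t))\le\rho\sum_i\Big[W_{i,t}(y_i)-\int W_{i,t}\,d\nu_i(t)\Big].$$

*Proof.* Let $X(s)$ consist of independent join processes of $\nu_1(t),\dots,\nu_m(t)$, and put $f(s)=\mathbb E_tF(X(s))$. For every $x\in\mathcal X$, monotonicity, submodularity and Lemma 9(c) give
$$F(y)-F(x)\le F(x\vee y)-F(x)\le\sum_ih_{i,x}(y_i)\le\sum_ih^b_{i,x}(y_i).$$
The generator of $X(s)$ is the sum of the block generators in (6). By Lemma 9(b),
$$f'(s)=\sum_i\mathbb E_t\int h^b_{i,X(s)}\,d\nu_i(t).$$
Thus, for each fixed $s$,
$$F(y)-f(s)-f'(s)\le\sum_i\mathbb E_t\Big[h^b_{i,X(s)}(y_i)-\int h^b_{i,X(s)}\,d\nu_i(t)\Big].$$
Multiply by $e^{s-\tau}$ and integrate over $[0,\tau]$. The right side becomes that of the lemma. The left side becomes $\rho F(y)-f(\tau)+e^{-\tau}F(0)$, and $F(0)\ge0$.

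It remains to show $f(\tau)\le\mathbb E_tF(Z(t))$. Replace the blocks of $X(\tau)$, one at a time, by those of an independent copy of $Z(t)$. At each replacement, the average of $F$ over the other blocks is a monotone, submodular, continuously differentiable function of the current block. By Lemma 10, the replacement does not decrease the expectation. ∎

**Lemma 12.** *For every $y\in V_i$ we have $\mathbb E_t\ell_{i,t}(y)=W_{i,t}(y)$. Moreover, $\mathbb E_t\xi_i(t)^2\le N^{2d}D_i^2G_i^2/p_i$.*

*Proof.* For the analysis, let inactive blocks also make the draws of step 2. Fix $X$ and the grid, and write $h=h_{i,X}$. The function $r\mapsto h(c[j,r])$ is absolutely continuous, and for almost every $r$ its derivative is
$$\mathbf 1\{r>X_{ij}\}\,\partial_{ij}F(X\vee_ic[j,r]).$$
Averaging $\ell_{i,t}(y)$ over $q_i(t)$, $c$, $j$, $r$ and the oracle noise therefore gives
$$\sum_{c\in\Gamma\setminus\{0\}}\mathbf 1\{b(y)=c\}\sum_j\int_0^{c_j}\frac{d}{dr}h(c[j,r])\,dr+\sum_j\int_{b_j(y)}^{y_j}\frac d{dr}h(re_j)\,dr.$$
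The inner sum in the first term telescopes to $h(c)$. Since $h(0)=0$, the whole expression equals $h^b(y)$, which proves the first claim. The second follows from $|\Gamma|\le N^d$ and Assumptions 1 and 3. ∎

*Proof of Theorem 5.* We begin with the usual exponential weights argument [19]. The values of $\ell_{i,t}$ lie in an interval of length $|\xi_i(t)|$. For any $y_i\in V_i$, the update rule and Hoeffding's lemma give, on every sample path,
$$\alpha_i\sum_t\ell_{i,t}(y_i)-\ln|V_i|\le\sum_t\ln\int e^{\alpha_i\ell_{i,t}}d\nu_i(t)\le\alpha_i\sum_t\int\ell_{i,t}\,d\nu_i(t)+\frac{\alpha_i^2}8\sum_t\xi_i(t)^2.$$
Taking expectations and using Lemma 12, we get
$$\frac1T\sum_t\mathbb E\Big[W_{i,t}(y_i)-\int W_{i,t}\,d\nu_i(t)\Big]\le\frac{d\ln T}{\alpha_iT}+\frac{\alpha_iN^{2d}D_i^2G_i^2}{8p_i}=N^dG_iD_i\sqrt{\frac{d\ln T}{2p_iT}}.\tag{11}$$

Let $x^*$ be optimal, and take $y_i\in V_i$ from a small box containing $x_i^*$. Then $\|y_i-x_i^*\|_1\le D_i/\sqrt T$. Assumption 3 implies $|\partial_{ij}F|\le G_i$, so
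$$F(y)\ge F^*-\sum_iG_iD_i/\sqrt T.$$
Averaging Lemma 11 over $t$, and using (11) and $\rho\le1$, gives
$$\rho F^*-\mathbb EF(\hat x)\le\sum_iG_iD_i\Big(\frac1{\sqrt T}+N^d\sqrt{\frac{d\ln T}{2p_iT}}\Big).$$
Since $(1-2^{-1/2})N^d\sqrt{d\ln2}\ge1$, this implies (4). ∎

*Proof of Theorem 6.* Fix $x\in\mathcal K$ and an optimal point $y$. Write $z=\Phi_s(x)$ and $f(s)=F(\Phi_s(x))$. Let $w_s$ be the vector with coordinates $e^{-sx_{ij}/u_{ij}}\partial_{ij}F(z)$, so that $f'(s)=\langle w_s,x\rangle$. As $y_{ij},z_{ij}\in[0,u_{ij}]$,
$$(y_{ij}-z_{ij})_+\le y_{ij}(1-z_{ij}/u_{ij})=y_{ij}e^{-sx_{ij}/u_{ij}}.$$
Integrating (2) along the segment from $z$ to $z\vee y$, and using monotonicity, gives
$$\gamma\big(F(y)-f(s)\big)\le\langle\nabla F(z),(z\vee y)-z\rangle\le\langle w_s,y\rangle.$$
Subtract $f'(s)$, multiply by $e^{\gamma(s-\tau)}$, and integrate over $[0,\tau]$. Since $f(0)\ge0$,
$$\rho_\gamma F^*-F(\Phi_\tau(x))\le\frac{\rho_\gamma}\gamma\,\langle\bar w(x),y-x\rangle,\tag{12}$$
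where $\bar w(x)$ is the mean of $w_s$ under the density used in Algorithm 2.

Projection is nonexpansive, so
$$\mathbb E_t\|x_i(t+1)-y_i\|^2\le\|x_i(t)-y_i\|^2-2\alpha_i'p_i\langle\bar w_i(x(t)),y_i-x_i(t)\rangle+(\alpha_i')^2p_iG_i^2.$$
Summing over $t$ yields
$$\frac1T\sum_t\mathbb E\langle\bar w_i(x(t)),y_i-x_i(t)\rangle\le\frac{\delta_i^2}{2\alpha_i'p_iT}+\frac{\alpha_i'G_i^2}2=\frac{G_i\delta_i}{\sqrt{p_iT}}.\tag{13}$$

Finally, $\psi\ge0$ gives $\Phi_\tau(x)_i\le\lambda x_i+au_i\le\lambda x_i+a\sum_jv_i^j$. The last point lies in $\mathcal K_i$ by convexity. Hence the output for index $t$ is feasible and has value at least $F(\Phi_\tau(x(t)))$. Combining (12), (13) and $\rho_\gamma/\gamma\le\tau\le2$ proves (5). ∎

*Proof of Theorem 7.* The notation introduced in each part is local to that part.

**(a)** Let $k=\gamma d\ge2$. For real $y,z\ge0$ put $w=(y+(d-1)z)/d$, and define
$$(P,Q_1,Q_2)=\begin{cases}\big(w^k,\ w^{k-1},\ (k-\gamma)w^{k-1}\big),&y\ge z,\\ \big(yz^{k-1},\ z^{k-1},\ (k-\gamma)yz^{k-2}\big),&y<z.\end{cases}$$
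All three functions are continuous, nonnegative and monotone, and $P$ is locally Lipschitz. Its gradient is
$$\nabla P=(\gamma Q_1,Q_2)\ \text{ for }y>z,\qquad\nabla P=\Big(Q_1,\frac{k-1}{k-\gamma}Q_2\Big)\ \text{ for }y<z.$$
Since $k\ge1+\gamma$, the fraction lies in $[\gamma,1]$. Thus $\gamma Q\le\nabla P\le Q$ almost everywhere, where $Q=(Q_1,Q_2)$.

Fix $\eta>0$, and let $\zeta$ have a smooth density supported in $[2\eta,3\eta]\times[0,\eta]$. Put $\tilde P=\mathbb EP(\cdot+\zeta)$ and $\tilde Q=\mathbb EQ(\cdot+\zeta)$. Then $\tilde P$ is smooth, $\tilde Q$ is monotone, and
$$0\le\gamma\tilde Q\le\nabla\tilde P\le\tilde Q.\tag{14}$$
For $y\ge z-\eta$ we have $\tilde P(y,z)=\omega(w)$, where
$$\omega(w)=\mathbb E\big[\big(w+(\zeta_1+(d-1)\zeta_2)/d\big)^k\big].$$

For $J\in\{1,\dots,d\}^m$, let $1-y_J(x)$ be the average of the coordinates $x_{iJ_i}$. Let $1-z_J(x)$ be the average of all other coordinates. The corresponding $w(x)$ is one minus the average of all coordinates, so it does not depend on $J$. Define
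$$F_J(x)=\omega(1)-\tilde P(y_J(x),z_J(x)),\qquad F_0(x)=\omega(1)-\omega(w(x)).$$
We have $F_J(0)=0$. By (14) and monotonicity of $\tilde Q$, the function $F_J$ is monotone and satisfies (2).

Choose $J$ uniformly. For fixed $x$ we have $\mathbb Ey_J=w$ and $y_J-z_J=\frac d{d-1}(y_J-w)$. Hoeffding's inequality gives
$$\mathbb P(y_J\le z_J-\eta)\le e^{-m\eta^2/2}.$$
Outside this event, $F_J$ and $F_0$ agree near $x$.

Take $c=\eta^2/4$, fix the random bits of the algorithm, and run it on $F_0$. By a union bound, with probability $1-o(1)$ as $m\to\infty$, the function $F_J$ agrees with $F_0$ near every query and near the output. In that case the run on $F_J$ is identical. Feasible points have $w\ge1-1/d$, so the output has value at most $\omega(1)-\omega(1-1/d)$.

The optimum of $F_J$ is the same for every $J$. The point with blocks $e_{J_i}$ shows that it is at least $\omega(1)-\tilde P(0,1)$. As $\eta\to0$, these two bounds tend to $\rho_\gamma$ and $1$, respectively. Choose $\eta$ small and then $m$ large, and average over $J$ and the random bits.

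**(b)** Let each block be the segment from $e_1$ to $e_2$, so $D_i=2$. Put $\mu_i=G_i/2$ and $\epsilon_i=\mu_i/(6\sqrt{p_iT})$. For uniform $J\in\{1,2\}^m$, let
$$F(x)=\sum_i\epsilon_ix_{iJ_i},\qquad F^*=\sum_i\epsilon_i.$$
The oracle adds independent $\mathcal N(0,\mu_i^2)$ noise to the first two coordinates of $\nabla_iF$. Assumption 3 holds because $\epsilon_i^2+2\mu_i^2\le G_i^2$.

Changing $J_i$ affects only the answers for block $i$, and their expected number is at most $p_iT$. By the chain rule, the divergence between the two laws of the transcript is at most $p_iT\epsilon_i^2/\mu_i^2=1/36$. By Pinsker's inequality, their total variation distance is less than $1/8$. Since $\hat x_{i1}+\hat x_{i2}=1$, it follows that $\mathbb E\hat x_{iJ_i}\le9/16$. As $\rho>10/16$, some $J$ satisfies $\mathbb EF(\hat x)\le\rho F^*-\frac1{16}\sum_i\epsilon_i$, which is the claim.

**(c)** Write $d=20k$ with $k>10$, and split the coordinates into $k$ groups of $20$. Consider sets containing one coordinate from each group. By Hoeffding's inequality, a random such set meets a fixed one in more than $k/10$ elements with probability at most $e^{-k/200}$. Greedy selection therefore gives a family $\mathcal A$ of at least $e^{k/200}$ sets whose pairwise intersections have size at most $k/10$. Let $\mathcal K_1$ consist of their indicator vectors.

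Write $x(A)=\sum_{j\in A}x_j$, and define on $\mathbb R_+^d$
$$f_0(x)=\min\{k,\|x\|_1\},\qquad f_A(x)=\min\big\{k,\ x(A^c)+\min\{x(A),3k/5\}\big\}.$$
These functions are monotone and have diminishing coordinate increments, because sums and nondecreasing concave transformations preserve this pair of properties. Average them over a common shift with a smooth density supported in $[0,1/d]^d$. The resulting functions $\tilde f_0$ and $\tilde f_A$ are smooth and DR-submodular, with partial derivatives in $[0,1]$. On the unit cube they agree outside the closed set
$$R_A=\{x\in[0,1]^d:\ x(A)\ge3k/5-1,\ x(A^c)\le2k/5\}.$$
These sets are disjoint. Indeed, if $x\in R_{A'}$ and $A'\ne A$, then $x(A)\le k/10+2k/5<3k/5-1$.

For uniform $A^*\in\mathcal A$, let
$$F=\tilde f_0+\sum_{A\ne A^*}(\tilde f_A-\tilde f_0).$$
Near each point of the cube, $F$ equals $\tilde f_0$ or one $\tilde f_A$. Its partial derivatives thus lie in $[0,1]$ and its second derivatives are nonpositive, so it is monotone and DR-submodular. It has value $k$ at the indicator of $A^*$, and at most $3k/5+1$ at every other feasible point.

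Fix the random bits, and run the algorithm on the reference function whose sum includes every $A\in\mathcal A$. Each of its $T\le e^{k/400}$ queries, and its output, lies in at most one $R_A$. Unless one of these points lies in $R_{A^*}$, the run on $F$ is identical and misses the optimum. Hence
$$\mathbb EF(\hat x)\le3k/5+1+k(T+1)e^{-k/200}\le0.61k$$
for large $k$. This bound holds on average over $A^*$, and therefore for some $A^*$. ∎

## 6. Conclusion

For monotone continuous submodular maximization over a product of $d$-dimensional compact sets, the optimal approximation ratio is $1-(1-1/d)^d$. A stochastic block-coordinate algorithm attains it with error $O(\sqrt{\log T/T})$, without diminishing returns or convexity. The activation probabilities affect only the error term.

Three questions remain open. The first is whether the logarithm in (4) can be removed. The second is the growth of the best constant in (4), which lies between $e^{\Omega(d)}$ and $d^{O(d^2)}$. The third is the optimal ratio for objectives that satisfy (2) but not (1) when $\gamma<2/d$.
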